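\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ps}{\textbf{LPC(ID)}}
\newcommand{\la}{\rightarrow}
\newcommand{\rul}{\leftarrow}
\newcommand{\Def}{\tau^d_D}
\newcommand{\tr}{\triangleright}
\newcommand{\di}{\diamond}
\newcommand{\sm}{\setminus}

\begin{document}
\title{\ps: A Short Proof of Soundness and Restricted Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The logic PC(ID) adds non-monotone inductive definitions, read under the
well-founded semantics, to propositional logic. Hou, Wittocx and Denecker
gave a sequent calculus \ps{} for it, whose definition introduction rule
applies to total definitions. They proved that the calculus is sound, and that
it is complete for sequents in which every definition occurring negatively in
the antecedent or positively in the succedent is total. We give a short proof
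of these results, for the same calculus and the same class of sequents. An
interpretation can fail to be a model of a definition for three reasons, and
each reason is exactly what one of the inference rules detects. Soundness and
completeness follow from the two directions of this equivalence. The
derivations we construct use only atomic cuts and at most three applications
of definition rules on each branch.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about deduction in PC(ID), the propositional part of the logic
FO(ID)~\cite{DT08}. We first recall what this logic is for and where the
difficulty in its proof theory lies.

Mathematicians often define a concept by a list of rules. Some lists, such as
the one defining reachability in a graph, are monotone. Others, such as the
one defining truth of a formula, derive one fact from the absence of another.
FO(ID) treats both kinds uniformly. A set of rules is itself a formula, and its
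meaning is given by the well-founded semantics of logic
programming~\cite{VRS91}. A rule set such as
$\{P\rul\neg Q,\ Q\rul\neg P\}$ leaves some of its atoms undecided. It is
called \emph{non-total}, and this particular one has no model. A proof system
must therefore be able to show that an atom is derived, that an atom is never
derived, and that the process of deriving atoms gets stuck.

Hou, Wittocx and Denecker~\cite{HWD12}, continuing~\cite{HWD07}, extended
Gentzen's propositional sequent calculus~\cite{Gen35} with a rule for each of
these tasks, and with a fourth rule for concluding that a total definition
holds. Their main theorem says that the resulting calculus \ps{} proves every
valid sequent $\Gamma\la\Delta$ in which all definitions occurring negatively
in $\Gamma$ or positively in $\Delta$ are total. Their proof replays the
construction of the well-founded model step by step inside the calculus. It
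then enlarges the class of sequents in several rounds, passing from total to
arbitrary definitions, from literals to formulas, and from one definition to
many. Together with soundness, this takes sixteen lemmas, two propositions and
two intermediate completeness theorems.

Our aim is to show that the replay can be dispensed with. As in Kalm\'ar's
completeness proof for propositional logic~\cite{Kal35}, we split cases on
\emph{all} atoms, the defined ones included, so that each case describes one
interpretation $M$. If $M$ is not a model of a definition, the construction of
the well-founded model either departs from $M$ or gets stuck. Only that one
moment needs to appear in the derivation, and one inference accounts for it.

The paper contributes the following.
\begin{enumerate}
\item We determine exactly what the premises of each definition rule say about
an interpretation, and match this with a characterization of the models of a
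definition. This takes three short lemmas.
\item From these lemmas we deduce soundness, and completeness under the
totality hypothesis above. Completeness of the classical rules is not assumed.
The only result we quote is that the well-founded semantics is well defined.
\item The same argument shows that, under that hypothesis, atomic cuts and
three applications of definition rules per branch are enough.
\end{enumerate}

Section~\ref{sec:prel} recalls PC(ID) and Section~\ref{sec:system} recalls the
calculus. The proofs are in Section~\ref{sec:main}. Section~\ref{sec:concl}
concludes and describes what we owe to earlier work.

\section{Preliminaries}\label{sec:prel}

The logic is that of~\cite{HWD12}. We only change the notation for three-valued
interpretations.

\subsection{Syntax}

A \emph{vocabulary} $\tau$ is a finite set of atoms, taken from an infinite
supply. \emph{PC-formulas} are built from atoms and the constants $\top,\bot$
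with $\neg,\land,\lor$. We write $A\equiv B$ for
$(A\land B)\lor(\neg A\land\neg B)$. An occurrence of a subformula is
\emph{positive} if it lies under an even number of negations, and
\emph{negative} otherwise.

A \emph{definition} $D$ over $\tau$ is a finite set of rules $P\rul\varphi_P$,
whose heads $P$ are atoms of $\tau$ and whose bodies $\varphi_P$ are PC-formulas
over $\tau$. As in~\cite{HWD12}, rules with the same head are assumed to have
been merged by disjunction. The heads are the \emph{defined} atoms and form the
set $\Def$. The remaining atoms of $\tau$ are \emph{open}. The definition is
\emph{positive} if no defined atom occurs negatively in a body.
\emph{PC(ID)-formulas} are built from atoms, constants and definitions with
$\neg,\land,\lor$.

\subsection{Semantics}

We identify a two-valued interpretation with its set $M\subseteq\tau$ of true
atoms. Fix a definition $D$. For $X,Y\subseteq\tau$, let $\Phi(X,Y)$ be the set
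of all $P\in\Def$ such that $\varphi_P$ is true when positive occurrences of
atoms are evaluated in $X$ and negative occurrences in $Y$. In particular,
$P\in\Phi(M,M)$ iff $M\models\varphi_P$. A formula is monotone in its positive
occurrences and antitone in its negative ones, so
\begin{equation}\label{eq:mono}
X\subseteq X'\ \text{ and }\ Y'\subseteq Y
\quad\Longrightarrow\quad \Phi(X,Y)\subseteq\Phi(X',Y').
\end{equation}
Every inclusion between two values of $\Phi$ below is an instance
of~\eqref{eq:mono}.

A \emph{stage} is a pair $(X,Y)$ with $X\subseteq Y\subseteq\tau$ and
$Y\sm X\subseteq\Def$. It stands for the three-valued interpretation in which
the atoms of $X$ are true, those of $Y\sm X$ are \emph{unknown}, and all others
are false. There are two kinds of \emph{step} from a stage $(X,Y)$.
\begin{itemize}
\item A \emph{true step} on an atom $P\in Y\sm X$ is possible if
$P\in\Phi(X,Y)$. It leads to $(X\cup\{P\},Y)$.
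\item A \emph{false step} on a non-empty set $U\subseteq Y\sm X$ is possible if
$U\cap\Phi(Y\sm U,X)=\emptyset$. It leads to $(X,Y\sm U)$.
\end{itemize}
These are the steps used in~\cite{HWD12}. Indeed, by induction on formulas, the
value of $\varphi_P$ at $(X,Y)$ under Kleene's three-valued tables is true iff
$P\in\Phi(X,Y)$, and false iff $P\notin\Phi(Y,X)$. So a true step asks that
$\varphi_P$ be true before the step, and a false step asks that the bodies of
all atoms of $U$ be false after it.

A stage is \emph{terminal} if no step from it is possible. For $M\subseteq\tau$
and $V\subseteq\Def$, let
\[ M_V=(M\sm V,\ M\cup V) \]
be the stage obtained from $M$ by making the atoms of $V$ unknown. A
\emph{well-founded induction} is a sequence of steps starting at $M_{\Def}$, a
stage that depends only on the open atoms in $M$. Each step reduces the number
of unknown atoms, so every induction can be continued to a terminal stage. All
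inductions with the same start that end in a terminal stage end in the same
one, the \emph{well-founded partial interpretation}~\cite{DV07}.

By definition, $M\models D$ if this last stage is $(M,M)$. Since $(M,M)$ is
terminal, $M\models D$ iff some sequence of steps leads from $M_{\Def}$ to
$M_\emptyset=(M,M)$. The connectives have their classical meaning. The truth of
a formula depends only on the atoms occurring in it, so the choice of $\tau$ is
immaterial.

\begin{definition}[Totality~\cite{DT08}]
A definition is \emph{total} if, for every assignment to its open atoms, the
well-founded partial interpretation has no unknown atoms.
\end{definition}

For a total definition, every assignment to the open atoms thus extends to
exactly one model.

\section{\ps: The proof system}\label{sec:system}

A \emph{sequent} $\Gamma\la\Delta$ consists of two finite sets of
PC(ID)-formulas, and commas denote unions. A \emph{counter-model} of the sequent
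is an interpretation that makes all of $\Gamma$ true and all of $\Delta$ false.
Every other interpretation \emph{satisfies} the sequent. A sequent without
counter-models is \emph{valid}.

The axioms are $\Gamma,A\la A,\Delta$ and $\bot\la\Delta$ and $\Gamma\la\top$.
A \emph{proof} is a finite tree of sequents in which every node is an axiom or
follows from its children by one of the rules below.

\subsubsection{Structural rules.}
These are weakening and cut. Contraction has no effect on sets.
\[
\frac{\Gamma\la\Delta}{A,\Gamma\la\Delta}\qquad
\frac{\Gamma\la\Delta}{\Gamma\la\Delta,A}\qquad
\frac{\Gamma\la\Delta,A\qquad A,\Gamma\la\Delta}{\Gamma\la\Delta}
\]

\subsubsection{Logical rules.}
Each connective has a left and a right rule.
\begin{gather*}
\frac{\Gamma\la\Delta,A}{\neg A,\Gamma\la\Delta}\qquad
\frac{A,B,\Gamma\la\Delta}{A\land B,\Gamma\la\Delta}\qquad
\frac{A,\Gamma\la\Delta\qquad B,\Gamma\la\Delta}{A\lor B,\Gamma\la\Delta}\\[1ex]
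\frac{A,\Gamma\la\Delta}{\Gamma\la\Delta,\neg A}\qquad
\frac{\Gamma\la\Delta,A\qquad\Gamma\la\Delta,B}{\Gamma\la\Delta,A\land B}\qquad
\frac{\Gamma\la\Delta,A,B}{\Gamma\la\Delta,A\lor B}
\end{gather*}

In the four \emph{definition rules} that follow, $D$, $\Gamma$ and $\Delta$ are
over a vocabulary $\tau$, and $P^\tr$, $P^\di$, $P'$ are distinct new atoms
outside $\tau$. Superscripts and $\neg$ are applied to sets of atoms
elementwise.

\subsubsection{Right definition rule.}
For $P\in\Def$:
\[
\frac{\Gamma\la\Delta,\varphi_P}{D,\Gamma\la\Delta,P}\tag{R}
\]

\subsubsection{Left definition rule.}
Let $P\in U\subseteq\Def$. Obtain $\varphi^\tr$ from $\varphi$ by writing
$Q^\tr$ for every positive occurrence of an atom $Q\in U$.
\[
\frac{\neg U^\tr,\Gamma\la\Delta,\neg\varphi_Q^\tr\quad\text{for each }Q\in U}
{P,D,\Gamma\la\Delta}\tag{L}
\]

\subsubsection{Non-total definition rule.}
Let $\emptyset\neq V\subseteq\Def$. Obtain $\varphi^\di$ from $\varphi$ by
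writing $Q^\tr$ for every positive occurrence, and $Q^\di$ for every negative
occurrence, of an atom $Q\in V$. Put
$D^\di=\{Q^\tr\rul\varphi_Q^\di\mid Q\in V\}$, which is a positive definition.
\[
\frac{V^\di,D^\di,\Gamma\la\Delta,\bigwedge\neg V^\tr\qquad
\neg V^\di,D^\di,\Gamma\la\Delta,\bigwedge V^\tr}
{D,\Gamma\la\Delta}\tag{N}
\]

\subsubsection{Definition introduction rule.}
Let $D$ be \emph{total}. Obtain $D'$ from $D$ by writing $P'$ for every
occurrence of a defined atom $P$.
\[
\frac{D',\Gamma\la\Delta,P'\equiv P\quad\text{for each }P\in\Def}
{\Gamma\la\Delta,D}\tag{I}
\]

\section{Main results}\label{sec:main}

We first compare the semantics with the definition rules, one interpretation at
a time. Both theorems are then read off from this comparison.

\subsection{Models and obstructions}

\begin{definition}
Let $D$ be a definition over $\tau$ and $M\subseteq\tau$. An \emph{obstruction}
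to $D$ at $M$ is one of the following.
\begin{description}
\item[Type R:] an atom $P\in\Phi(M,M)\sm M$.
\item[Type L:] a set $U\subseteq\Def$ with $U\cap M\neq\emptyset$ and
$U\cap\Phi(M\sm U,M)=\emptyset$.
\item[Type N:] a non-empty set $V\subseteq\Def$ such that $M_V$ is terminal.
\end{description}
\end{definition}

\begin{example}\label{ex:loop}
Take $D=\{P\rul\neg Q,\ Q\rul\neg P\}$. At $M=\emptyset$, the atom $P$ is an
obstruction of type R. At $M=\{P,Q\}$, the set $\{P\}$ is one of type L. At
$M=\{P\}$ and at $M=\{Q\}$, the set $\{P,Q\}$ is one of type N, and the other
two types do not occur.
\end{example}

\begin{lemma}\label{lem:obs}
$M\models D$ if and only if there is no obstruction to $D$ at $M$.
\end{lemma}

\begin{proof}
(if part) Let $\emptyset\neq V\subseteq\Def$ and $(X,Y)=M_V$, so that
$X\subseteq M\subseteq Y$. Since $V$ is not an obstruction of type N, some step
from $M_V$ is possible.
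\begin{itemize}
\item If it is a true step on $P$, then $P\in\Phi(X,Y)\subseteq\Phi(M,M)$.
Since $P$ is not an obstruction of type R, we have $P\in M$. So the step leads
to $M_{V\sm\{P\}}$.
\item If it is a false step on $U$, then $U$ is disjoint from
$\Phi(Y\sm U,X)\supseteq\Phi(M\sm U,M)$. Since $U$ is not an obstruction of
type L, we have $U\cap M=\emptyset$. So the step leads to $M_{V\sm U}$.
\end{itemize}
Starting with $V=\Def$ and repeating, we reach $M_\emptyset$. Hence
$M\models D$.

(only if part) Fix a well-founded induction ending in $(M,M)$. Each of its
stages $(X,Y)$ satisfies $X\subseteq M\subseteq Y$. We exclude the three types
in turn.

\emph{Type R.} A defined atom $P\notin M$ belongs to the set $U$ of some false
step, taken from a stage $(X,Y)$. Then $M\subseteq Y\sm U$, so
$P\notin\Phi(Y\sm U,X)\supseteq\Phi(M,M)$.

\emph{Type L.} Let $U\subseteq\Def$ meet $M$. Consider the first true step on
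an atom of $U$, say on $P$ and from $(X,Y)$. Then $X\subseteq M\sm U$, so
$P\in\Phi(X,Y)\subseteq\Phi(M\sm U,M)$.

\emph{Type N.} Let $\emptyset\neq V\subseteq\Def$ and $(X',Y')=M_V$. Consider
the first step that decides an atom of $V$, say from $(X,Y)$. Then
$X\subseteq X'$ and $Y'\subseteq Y$. If it is a true step on $P\in V$, then
$P\in\Phi(X,Y)\subseteq\Phi(X',Y')$, so a true step on $P$ is possible from
$M_V$. If it is a false step on $U$, put $W=U\cap V\neq\emptyset$. Since
$U\cap M=\emptyset$, we have $Y'\sm W\subseteq Y\sm U$. Hence $W$ is disjoint
from $\Phi(Y\sm U,X)\supseteq\Phi(Y'\sm W,X')$, and a false step on $W$ is
possible from $M_V$. In both cases $M_V$ is not terminal.
\qed
\end{proof}

The premises of (N) contain a positive definition. The familiar properties of
such definitions are now quickly obtained.

\begin{lemma}\label{lem:pos}
Let $D$ be positive.
\begin{enumerate}
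\item[(a)] No terminal stage has unknown atoms. Hence $D$ is total and has no
obstruction of type N at any interpretation.
\item[(b)] If $M\models D$, then $M$ is the least set $C$ that agrees with $M$
on the open atoms and satisfies $\Phi(C,C)\subseteq C$.
\end{enumerate}
\end{lemma}

\begin{proof}
By positivity, only the open atoms matter in the second argument of $\Phi$.

(a) Let $(X,Y)$ be a stage with $U=Y\sm X\neq\emptyset$. Then
$\Phi(Y\sm U,X)=\Phi(X,Y)$. If $U$ meets this set, a true step is possible. If
not, a false step on $U$ is possible.

(b) By Lemma~\ref{lem:obs} there is no obstruction at $M$, so
$\Phi(M,M)\subseteq M$. Given $C$ as in the statement, put
$U=M\sm C\subseteq\Def$. Then
$\Phi(M\sm U,M)\subseteq\Phi(C,M)=\Phi(C,C)\subseteq C$. If $U$ were non-empty,
it would therefore be an obstruction of type L. So $M\subseteq C$.
\qed
\end{proof}

The \emph{core} of an instance of a definition rule is the same instance with
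$\Gamma$ and $\Delta$ taken empty. We say that $M\subseteq\tau$ \emph{supports}
the instance if every expansion of $M$ to the new atoms satisfies all premises
of the core. The new atoms do not occur in $\Gamma$ or $\Delta$, and therefore
\begin{equation}\label{eq:support}
\parbox{0.82\textwidth}{the premises of an instance are all valid iff every
counter-model $M\subseteq\tau$ of $\Gamma\la\Delta$ supports the instance.}
\end{equation}

\begin{lemma}\label{lem:rules}
In the notation of Section~\ref{sec:system}, $M\subseteq\tau$ supports an
instance
\begin{itemize}
\item of \textup{(R)} iff $P\in\Phi(M,M)$;
\item of \textup{(L)} iff $U\cap\Phi(M\sm U,M)=\emptyset$;
\item of \textup{(N)} iff $M_V$ is terminal;
\item of \textup{(I)} iff $M\models D$.
\end{itemize}
\end{lemma}

\begin{proof}
(R) Both sides say that $M\models\varphi_P$.

(L) Exactly one expansion of $M$ makes all of $\neg U^\tr$ true. In it,
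$\varphi_Q^\tr$ is true iff $Q\in\Phi(M\sm U,M)$.

(N) Let $(X,Y)=M_V$, so that $Y$ is the disjoint union of $X$ and $V$. The
expansions of $M$ are the sets $M\cup Z^\tr\cup W^\di$ with $Z,W\subseteq V$.
In such an expansion, $\varphi_Q^\di$ is true iff $Q\in\Phi(X\cup Z,X\cup W)$.
Apply Lemma~\ref{lem:pos} to $D^\di$. For each $W$, exactly one set $Z=Z_W$
makes the expansion a model of $D^\di$, and it is the least $Z\subseteq V$ such
that
\begin{equation}\label{eq:closed}
V\cap\Phi(X\cup Z,X\cup W)\subseteq Z.
\end{equation}
The first premise of the core concerns $W=V$ and the second concerns
$W=\emptyset$. So $M$ supports the instance iff $Z_V=\emptyset$ and
$Z_\emptyset=V$.
\begin{itemize}
\item For $W=V$ and $Z=\emptyset$, condition~\eqref{eq:closed} reads
$V\cap\Phi(X,Y)=\emptyset$. Thus $Z_V=\emptyset$ iff no true step from $M_V$ is
possible.
\item For $W=\emptyset$ and $Z=V\sm U$ with $U\subseteq V$, it reads
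$U\cap\Phi(Y\sm U,X)=\emptyset$. Now $Z_\emptyset=V$ iff this fails for every
non-empty $U\subseteq V$, that is, iff no false step from $M_V$ is possible.
\end{itemize}

(I) Here $D$ is total, so it has exactly one model $K$ that agrees with $M$ on
the open atoms. As $D'$ is a renamed copy of $D$, exactly one expansion of $M$
is a model of $D'$, and in it $P'$ is true iff $P\in K$. This expansion
satisfies all the formulas $P'\equiv P$ iff $M=K$, that is, iff $M\models D$.
\qed
\end{proof}

\subsection{Soundness}

\begin{theorem}[Soundness]\label{th:sound}
Every sequent provable in \ps, where \textup{(I)} is applied to total
definitions only, is valid.
\end{theorem}

\begin{proof}
By the truth tables, the axioms are valid and the structural and logical rules
preserve validity. Suppose that an instance of a definition rule has valid
premises and that its conclusion has a counter-model $M$. Then $M$ is a
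counter-model of $\Gamma\la\Delta$, so it supports the instance
by~\eqref{eq:support}.

For (I) we have $M\not\models D$, contrary to Lemma~\ref{lem:rules}. For the
other three rules we have $M\models D$, together with $P\notin M$ in the case
of (R) and $P\in U\cap M$ in the case of (L). Lemma~\ref{lem:rules} then shows
that $P$, $U$ or $V$, respectively, is an obstruction to $D$ at $M$, contrary
to Lemma~\ref{lem:obs}.
\qed
\end{proof}

In~\cite{HWD12}, soundness is stated for proofs that avoid (I) and for sequents
all of whose definitions are total. Theorem~\ref{th:sound} covers both cases.
The totality requirement in (I) has to be imposed on every application, and not
merely on the end sequent. Otherwise, for $D=\{P\rul\neg P\}$, we could take
the sequents $D\la{}$ and $D'\la{}$, which are provable by
Theorem~\ref{th:comp} below, and derive the empty sequent by weakening, (I) and
cut.

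\subsection{Completeness}

Call an occurrence of a definition in $\Gamma\la\Delta$ a \emph{right
occurrence} if it is negative in $\Gamma$ or positive in $\Delta$, and a
\emph{left occurrence} otherwise. Give each occurrence a weight:
\begin{itemize}
\item $1$ for a left occurrence of a positive definition;
\item $2$ for a left occurrence of any other definition;
\item $3$ for a right occurrence.
\end{itemize}
The \emph{rank} of a sequent is the largest weight in it, or $0$ if it contains
no definition.

\begin{theorem}[Completeness]\label{th:comp}
Let $\Gamma\la\Delta$ be a valid sequent in which every definition occurring
negatively in $\Gamma$ or positively in $\Delta$ is total. Then
$\Gamma\la\Delta$ is provable in \ps. Moreover, if its rank is $r\le3$, it has
a proof in which all cuts are on atoms and each branch contains at most $r$
applications of definition rules.
\end{theorem}

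\begin{proof}
We use induction on $r$, for all vocabularies at once. Let $\tau$ be the set of
atoms occurring in the sequent, inside or outside definitions.

Working upwards from $\Gamma\la\Delta$, cut on every atom of $\tau$ in turn.
Then apply the logical rules upwards for as long as possible, each time deleting
the decomposed formula. This ends, because each application lowers the number
of connectives outside definitions. In all these inferences, a counter-model of
a premise is a counter-model of the conclusion. Also, a definition with a left
(right) occurrence in a premise has a left (right) occurrence in the conclusion.
Hence every leaf $\Pi\la\Sigma$ is valid and has rank at most $r$. It consists
of atoms, constants and definitions, every definition in $\Sigma$ is total, and
$\tau\subseteq\Pi\cup\Sigma$. It remains to prove each leaf.

If $\Pi\cap\Sigma\neq\emptyset$, or $\bot\in\Pi$, or $\top\in\Sigma$, the leaf
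follows from an axiom by weakening. Otherwise put $M=\Pi\cap\tau$ and
$F=\Sigma\cap\tau=\tau\sm M$. The only counter-model of the sequent $M\la F$
over $\tau$ is $M$. So by~\eqref{eq:support}, an instance of a definition rule
with $M,F$ in the roles of $\Gamma,\Delta$ has valid premises as soon as $M$
supports it.

Now $M$ makes the atoms and constants of $\Pi$ true and those of $\Sigma$ false.
Since the leaf is valid, one of the following two cases holds. (Neither can
hold if $r=0$, so the base case is already complete.)
\begin{enumerate}
\item \emph{$M\not\models D$ for some definition $D\in\Pi$.} By
Lemma~\ref{lem:obs}, there is an obstruction to $D$ at $M$. According to its
type, take the instance of (R) for the atom $P\in F$, of (L) for the set $U$ and
some $P\in U\cap M$, or of (N) for the set $V$. In each case the conclusion is
\[ D,M\la F, \]
and the premises are valid by Lemma~\ref{lem:rules}. For (R) and (L) they have
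rank $0<r$. For (N) they have rank $1$, while $r\ge2$ because $D$ is not
positive, by Lemma~\ref{lem:pos}(a).
\item \emph{$M\models D$ for some definition $D\in\Sigma$.} Then $D$ is total
and $r=3$. Take the instance of (I) with conclusion
\[ M\la F,D. \]
Its premises are valid by Lemma~\ref{lem:rules} and have rank at most $2$.
\end{enumerate}
In both cases the premises are valid, have rank below $r$, and contain no right
occurrence of a definition. The induction hypothesis provides proofs of them
with atomic cuts and at most $r-1$ definition rules per branch. The chosen
instance, followed by weakenings, then proves the leaf.
\qed
\end{proof}

\section{Conclusions, related and further work}\label{sec:concl}

We have proved that \ps{} is sound, and that it is complete for sequents in
which every definition with a right occurrence is total. Both facts come from
one correspondence: the rules (R), (L) and (N) detect precisely the three kinds
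of obstruction to being a model. Sequents with several definitions need no
separate treatment, since once all atoms are fixed a single definition is
enough to close a branch.

The calculus and both theorems, apart from the last sentence of
Theorem~\ref{th:comp}, are due to Hou, Wittocx and Denecker~\cite{HWD12}. Theirs
is the closest earlier work, and we know of no later proof of these theorems.
We retain several of their ideas. The arguments about a first step in
Lemma~\ref{lem:obs} condense those in their soundness proofs. They also apply
(N) to the atoms left unknown, exploit the positivity of $D^\di$, and decompose
sequents by a reduction tree. What we add is the pair of exact equivalences in
Lemmas~\ref{lem:obs} and~\ref{lem:rules}, and the induction on rank. These
replace the simulation of well-founded inductions and the chain of special cases
built on it.

The other ingredients are classical. The case split over all interpretations is
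Kalm\'ar's~\cite{Kal35}. The operator $\Phi$ is the standard two-argument
consequence operator of logic programming and approximation fixpoint
theory~\cite{Fit02,DMT00}. For normal logic programs, the absence of obstructions
of types R and L is the known characterization of stable models by unfounded
sets~\cite{SZ90,LRS97}. Lemma~\ref{lem:obs} supplements it with the condition
that singles out a two-valued well-founded model.

More recently, Van den Eede and Denecker~\cite{VD26} studied a different sequent
calculus for FO(ID) and proved it complete on a propositional fragment with
respect to the stable semantics. Being sound for that semantics, their calculus
cannot refute the definition of Example~\ref{ex:loop}, which has two stable
models. Theorem~\ref{th:comp} does yield such a refutation, through (N). Van den
Eede~\cite{V26} obtains a complete infinitary calculus for first-order sequents
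with a single definition in the antecedent. Neither result is a completeness
theorem for \ps.

Our derivations split on every atom and so have exponential size. For the
application to proof checking proposed in~\cite{HWD12}, it would be useful to
know for which classes of definitions short derivations exist.

\begin{thebibliography}{99}

\bibitem{DMT00}
M.~Denecker, V.~Marek, and M.~Truszczy\'nski.
Approximations, stable operators, well-founded fixpoints and applications in
nonmonotonic reasoning.
In \emph{Logic-Based Artificial Intelligence}, pages 127--144. Kluwer, 2000.

\bibitem{DT08}
M.~Denecker and E.~Ternovska.
A logic of nonmonotone inductive definitions.
\emph{ACM Transactions on Computational Logic}, 9(2), 2008.

\bibitem{DV07}
M.~Denecker and J.~Vennekens.
Well-founded semantics and the algebraic theory of non-monotone inductive
definitions.
In \emph{LPNMR 2007}, LNCS 4483, pages 84--96. Springer, 2007.

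\bibitem{Fit02}
M.~Fitting.
Fixpoint semantics for logic programming: a survey.
\emph{Theoretical Computer Science}, 278:25--51, 2002.

\bibitem{Gen35}
G.~Gentzen.
Untersuchungen \"uber das logische Schlie{\ss}en.
\emph{Mathematische Zeitschrift}, 39:176--210, 405--431, 1935.

\bibitem{HWD07}
P.~Hou, J.~Wittocx, and M.~Denecker.
A deductive system for PC(ID).
In \emph{LPNMR 2007}, LNCS 4483. Springer, 2007.

\bibitem{HWD12}
P.~Hou, J.~Wittocx, and M.~Denecker.
LPC(ID): A sequent calculus proof system for propositional logic extended with
inductive definitions.
arXiv:1207.2534, 2012.

\bibitem{Kal35}
L.~Kalm\'ar.
\"Uber die Axiomatisierbarkeit des Aussagenkalk\"uls.
\emph{Acta Scientiarum Mathematicarum (Szeged)}, 7:222--243, 1935.

\bibitem{LRS97}
N.~Leone, P.~Rullo, and F.~Scarcello.
Disjunctive stable models: unfounded sets, fixpoint semantics, and computation.
\emph{Information and Computation}, 135(2):69--112, 1997.

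\bibitem{SZ90}
D.~Sacc\`a and C.~Zaniolo.
Stable models and non-determinism in logic programs with negation.
In \emph{PODS 1990}, pages 205--217. ACM, 1990.

\bibitem{V26}
R.~Van den Eede.
An infinitary and a cyclic sequent calculus for non-monotone inductive
definitions.
arXiv:2609.26337, 2026.

\bibitem{VD26}
R.~Van den Eede and M.~Denecker.
A sequent calculus for non-monotone inductive definitions.
arXiv:2604.19382, 2026.

\bibitem{VRS91}
A.~Van Gelder, K.~A. Ross, and J.~S. Schlipf.
The well-founded semantics for general logic programs.
\emph{Journal of the ACM}, 38(3):620--650, 1991.

\end{thebibliography}
\end{document}
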